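\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Finite escape time and the lateral slip margin of an adaptive
kinematic controller for wheeled mobile robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive controller of Burghi, Iossaqui and Camino keeps the errors of a slipping differential-drive robot ultimately bounded when adaptation is slow, the reference and the longitudinal slip vary slowly, and the lateral slip is small. This work studies how far that guarantee extends, for a common adaptation gain $\gamma$ and unsaturated wheel commands. If the initial error is small and the reference speeds stay away from zero, neither slow adaptation nor a slowly varying reference is needed, provided that the lateral slip is at most $c\gamma^{-1/2}$. The exponent is sharp. For large $\gamma$, lateral slip of size $C\gamma^{-1/2}$ can take the robot from zero error to infinity in finite time. This example uses a nearly straight but rapidly varying reference and an arbitrarily small change in the longitudinal slip. Finally, no choice of gains makes the guarantee global. Under any nonzero constant lateral slip, a robot that starts on a straight reference line, with exact heading and exact estimates but sufficiently far behind, spirals to infinity in finite time.
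\end{abstract}

\section{Introduction}

Wheeled robots that work on loose ground slip both along and across their wheels. Longitudinal slip changes the gain between a wheel's rotation and its ground speed, which makes it a natural target for adaptive control. Lateral slip displaces the robot in the one direction in which it has no actuator. A controller that adapts to the first effect has to tolerate the second.

A common design starts from a Lyapunov-based tracking law for the slip-free robot \citep{Kanayama1990,Kim1998} and adds an update rule that cancels the parameter errors in the derivative of the Lyapunov function \citep{Fukao2000,Iossaqui2011}. \citet{Burghi2021} analysed such a controller under time-varying longitudinal and lateral slip. Their Theorem~3.1 gives uniform ultimate boundedness of the pose and estimation errors for sufficiently small adaptation gains, slowly varying references and longitudinal slip, and small lateral slip. Its statement does not restrict the initial error, but its proof is local, since it rests on linearization. The update rule was later extended to a family of nominal controllers \citep{Burghi2024}. These results are sufficient conditions. They do not say how much lateral slip can be tolerated, or what happens beyond that amount.

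Unmodified update rules are known to be fragile in other settings. Bounded disturbances can make the estimates drift \citep{Egardt1979}, unmodelled dynamics can cause instability, particularly under fast adaptation \citep{Ioannou1984,Rohrs1985}, and robustness margins can be zero \citep{Georgiou1997}; see the survey by \citet{Annaswamy2021}. Even with persistent excitation, convergence need not be exponential in the large \citep{Jenkins2018}. Recent designs for unknown input coefficients treat parking of the unicycle \citep{Kim2025} or use other update rules to prevent drift \citep{Karafyllis2025}. None of these works determines the effect of lateral slip on the tracking controller above. Here the model has the correct order and the reference excites both wheels persistently.

This work gives three results for a common adaptation gain $\gamma$. The first removes the hypotheses of small gain and slowly varying reference from the local guarantee, for lateral slip up to $c\gamma^{-1/2}$. The second shows that a global guarantee is impossible: for all gains, every nonzero constant lateral slip produces finite escape time, on a straight reference of constant speed, from a sufficiently distant start. The third shows that, for large $\gamma$, lateral slip of size $C\gamma^{-1/2}$ produces finite escape time from \emph{zero} initial error, on a suitably chosen rapidly varying reference. So, over the references covered by the first result, there is only a constant factor between a slip level with small errors and a slip level at which the solution can cease to exist. To the author's knowledge, neither the margin nor the escape has been established before.

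Some of the tools are classical. The first result uses a cross term of the kind employed by \citet{Mazenc2009} for the skew-symmetric structure of \citet{Morgan1977}; the additional point is uniformity in $\gamma$. The second uses Tikhonov's theorem. The third borrows the idea of tailoring the exogenous signals to the adaptive loop \citep{Egardt1979} and the use of small manoeuvres to correct a nonholonomic coordinate \citep{Murray1993}.

Section~\ref{sec:model} recalls the robot and the controller. Section~\ref{sec:limits} states and proves the results, and Section~\ref{sec:conclusions} discusses what remains open. The appendix states the version of Tikhonov's theorem that is used.

\section{Kinematic model and adaptive controller}\label{sec:model}

The model and the controller are those of \citet{Burghi2021}, in shorter notation. The subscripts $+$ and $-$ denote the right and left wheels. The wheels have radius $r$, spacing $b=2\beta$ and angular velocities $\omega_\pm$. The forward speed $u$ and the yaw rate $\omega$ of the robot satisfy
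\[
u\pm\beta\omega=r\omega_\pm/a_\pm,
\]
where $a_\pm(t)\ge1$ are the longitudinal slip parameters. With lateral slip $\sigma(t)$, the pose obeys
\[
\dot x_{\rm p}=u(\cos\theta_{\rm p}+\sigma\sin\theta_{\rm p}),\qquad
\dot y_{\rm p}=u(\sin\theta_{\rm p}-\sigma\cos\theta_{\rm p}),\qquad
\dot\theta_{\rm p}=\omega .
\]
The reference is a slip-free robot with forward speed $v(t)$ and yaw rate $w(t)$. The pose error $e=(x,y,\theta)\in\mathbb R^3$ is the reference pose minus the robot pose, expressed in the robot frame. It satisfies
\begin{equation}\label{eq:error}
\dot x=\omega y-u+v\cos\theta,\qquad
\dot y=-\omega x+v\sin\theta+\sigma u,\qquad
\dot\theta=w-\omega .
\end{equation}

The controller has positive gains $k_1$, $k_2$, $k=k_3$ and $\gamma_1=\gamma_2=\gamma$. Put $\lambda=\gamma/2$, $\eps=\lambda^{-1/2}$ and
\[
z=y+k\theta,\qquad g=kz+\frac{\sin\theta}{k_2},\qquad h=g+kx\theta,\qquad \kappa=\frac{k_2v}{2k}.
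\]
The kinematic control law is
\begin{equation}\label{eq:law}
\omega_c=w+\kappa g,\qquad v_c=v\cos\theta-k\theta\omega_c+k_1x,\qquad \Omega_\pm=v_c\pm\beta\omega_c ,
\end{equation}
and the wheel commands and the update rule are
\begin{equation}\label{eq:update}
r\omega_\pm=\hat a_\pm\Omega_\pm,\qquad \dot{\hat a}_\pm=\lambda\,\Omega_\pm\,(x\pm h/\beta).
\end{equation}
The estimation errors are $\tilde a_\pm=\hat a_\pm-a_\pm$, and the augmented error is $e_a=(e,\tilde a)\in\mathbb R^5$. As in the original design, the heading error is a real number and the commands are not saturated.

\section{Limits of the adaptive kinematic control law}\label{sec:limits}

Section~\ref{sec:prelim} collects identities for the closed loop. Section~\ref{sec:main} states the results, and the remaining sections prove them. In the proofs, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp f_1$ means $cf_1\le f\le Cf_1$.

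\subsection{Preliminaries}\label{sec:prelim}

Let $\tilde u=u-v_c$ and $\tilde\omega=\omega-\omega_c$. Then $\tilde u\pm\beta\tilde\omega=\tilde a_\pm\Omega_\pm/a_\pm$, and
\begin{equation}\label{eq:xtheta}
\dot x=\tilde\omega y-\tilde u+\omega_cz-k_1x,\qquad \dot\theta=-\tilde\omega-\kappa g .
\end{equation}
The Lyapunov function of \citet{Burghi2021} is
\[
V_a=\frac{x^2+z^2}{2}+\frac{1-\cos\theta}{k_2}+\sum_\pm\frac{\tilde a_\pm^2}{2\gamma a_\pm}.
\]
The derivative of its first two terms is $-W+\sigma zu-\tilde ux-\tilde\omega h$, where
\[
W=k_1x^2+\frac v2\Big(k_2kz^2+\frac{\sin^2\theta}{k_2k}\Big).
\]
The update rule cancels $\tilde ux+\tilde\omega h$, which leaves
\begin{equation}\label{eq:Vdot}
\dot V_a=-W+\sigma zu-\sum_\pm\frac{\dot a_\pm}{\gamma a_\pm}\Big(\tilde a_\pm+\frac{\tilde a_\pm^2}{2a_\pm}\Big).
\end{equation}
The term $\sigma zu$ is the power that the lateral slip supplies. Where $V_a$ is of order one, $u$ can be of order $\sqrt\gamma$, whereas $W$ does not depend on $\gamma$. This is the origin of the scale $\gamma^{-1/2}$.

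When $a_\pm\equiv1$, write $\hat a_\pm=p\pm\beta d$ and $q=p-1$. Then
\begin{equation}\label{eq:pd}
\begin{aligned}
u&=pv_c+\beta^2d\,\omega_c, &\qquad \dot p&=\lambda(v_cx+\omega_ch),\\
\omega&=p\,\omega_c+d\,v_c, & \dot d&=\lambda(\omega_cx+v_ch/\beta^2).
\end{aligned}
\end{equation}
A state is called \emph{aligned} if $y=\theta=d=0$. If $w=\sigma=0$, aligned states remain aligned for any $v(t)$, and
\begin{equation}\label{eq:aligned}
\dot x=-k_1x-q(v+k_1x),\quad \dot q=\lambda(v+k_1x)x,\quad
V_a=\tfrac12(x^2+\eps^2q^2),\quad \dot V_a=-k_1x^2 .
\end{equation}

\subsection{Main results}\label{sec:main}

\begin{assumption}\label{ass}
The functions $v$ and $w$ are continuous, $a_\pm$ are continuously differentiable, and $\sigma$ is piecewise continuous. For constants $v_0,v_1>0$, $v_2$, $\bar w$, $\bar a$, $\delta$ and $\bar\sigma$,
\[
v_1\le v\le v_2,\quad |w|\le\bar w,\quad |v\pm\beta w|\ge v_0,\quad
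1\le a_\pm\le\bar a,\quad |\dot a_\pm|\le\delta,\quad |\sigma|\le\bar\sigma .
\]
\end{assumption}

No bound is placed on the rate of change of $v$ or $w$. Errors are measured in the norm
\[
\|e_a\|_\gamma=\big(\|e\|^2+\|\tilde a\|^2/\gamma\big)^{1/2}.
\]

\begin{theorem}\label{thm:bound}
Let Assumption~\ref{ass} hold and fix $\gamma_0>0$. There are constants $c,C>0$, depending only on $\gamma_0$, $b$, the $k_i$, $v_0,v_1,v_2,\bar w$ and $\bar a$, with the following property. If $\gamma\ge\gamma_0$, $\bar\sigma\le c\gamma^{-1/2}$, $\delta\le c$ and $\|e_a(0)\|_\gamma\le c$, then the solution exists for all $t\ge0$ and
\[
\|e_a(t)\|_\gamma\le C\exp(-ct)\|e_a(0)\|_\gamma+C\big(\bar\sigma+\delta\gamma^{-1/2}\big).
\]
\end{theorem}

The next result shows that the initial error must be restricted, however small the lateral slip is.

\begin{theorem}\label{thm:escape}
Let $b$, the $k_i$ and $\gamma$ be arbitrary positive numbers. Let $v>0$ and $\sigma\ne0$ be constant, and let $w\equiv0$ and $a_\pm\equiv1$. For every sufficiently large $R_0$, the solution with $e_a(0)=(R_0,0,0,0,0)$ has a finite escape time. The position error $\sqrt{x^2+y^2}$, the heading error $|\theta|$ and both estimates $\hat a_\pm$ tend to infinity as that time is approached. The same holds for all initial states in a neighbourhood of this one.
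\end{theorem}

For $\sigma=0$, the same initial state gives a bounded solution, by \eqref{eq:aligned}. The third result shows that the restriction on $\bar\sigma$ in Theorem~\ref{thm:bound} cannot be relaxed by more than a constant factor.

\begin{theorem}\label{thm:zero}
Fix $b$, the $k_i$, $0<v_1<v_2$ and $0<\bar w<v_1/\beta$. There are constants $C$ and $\gamma_*$ with the following property. For all $\gamma\ge\gamma_*$, $\bar\sigma\ge C\gamma^{-1/2}$ and $\delta>0$, there exist signals that satisfy Assumption~\ref{ass}, with $v_0=v_1-\beta\bar w$ and $\bar a=1+\delta$, for which the solution with $e_a(0)=0$ has a finite escape time. The signals $v$, $w$ and $a_\pm$ can be taken smooth.
\end{theorem}

The interval $[v_1,v_2]$ and the bound $\bar w$ may be arbitrarily small, at the price of larger constants. For such a class of references, and for small $\delta$, let $\sigma^*(\gamma)$ be the supremum of those $\bar\sigma$ for which every solution from $e_a(0)=0$ exists for all time. Theorems~\ref{thm:bound} and~\ref{thm:zero} give
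\[
c\,\gamma^{-1/2}\le\sigma^*(\gamma)\le C\gamma^{-1/2}\qquad\text{for all large }\gamma .
\]

The reference in Theorem~\ref{thm:zero} is not slowly varying. The scale $\gamma^{-1/2}$ also appears for a constant reference, where the estimation error allowed by Theorem~\ref{thm:bound} is attained.

\begin{proposition}\label{prop:res}
Let $v>0$ be constant, $w\equiv0$ and $a_\pm\equiv1$. There is $c>0$ such that, for all large $\gamma$ and all $0<\bar\sigma\le c\gamma^{-1/2}$, some piecewise continuous $\sigma$ with $|\sigma|\le\bar\sigma$ gives $\limsup_{t\to\infty}\|\tilde a(t)\|\ge c\,\bar\sigma\sqrt\gamma$ from $e_a(0)=0$.
\end{proposition}

\begin{remark}
Theorem~\ref{thm:escape} also covers unequal adaptation gains, if the longitudinal slip is constant with $\gamma_1/a_-=\gamma_2/a_+$. Setting $\hat a_\pm/a_\pm=p\pm\beta d$ then gives \eqref{eq:pd} with $\lambda=\gamma_1/(2a_-)$.
\end{remark}

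\subsection{Ultimate boundedness below the margin}\label{sec:bound}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Write $n=\|e_a\|_\gamma$ and $\tilde n=\|\tilde a\|/\sqrt\gamma$. All constants are independent of $\gamma\ge\gamma_0$. For $n\le1$,
\[
V_a\asymp n^2,\qquad W\ge c\|e\|^2,\qquad \Omega_\pm=v\pm\beta w+O(\|e\|),\qquad |u|\le C(1+\sqrt\gamma\,n).
\]
With $\Delta=\bar\sigma+\delta\gamma^{-1/2}$, equation \eqref{eq:Vdot} gives
\[
\dot V_a\le-c\|e\|^2+C(\bar\sigma\sqrt\gamma+\delta)n^2+C\Delta n .
\]
The signs $s_\pm$ of $v\pm\beta w$ are constant, by continuity. Define
\[
S=\frac1\gamma\sum_\pm s_\pm(x\pm\beta\theta)\,\tilde a_\pm ,
\]
so that $|S|\le Cn^2$. By \eqref{eq:xtheta} and \eqref{eq:update},
\[
\frac{d}{dt}(x\pm\beta\theta)=-\frac{\tilde a_\pm\Omega_\pm}{a_\pm}+O(\|e\|\,\|\tilde a\|+\|e\|),\qquad
\dot{\tilde a}_\pm=O(\gamma\|e\|+\delta).
\]
Therefore
\[
\dot S\le-\frac{v_0}{\bar a}\tilde n^2+C\|e\|\tilde n^2+C\|e\|\tilde n+C\|e\|^2+C\Delta n .
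\]
For a small $n_0>0$ and $n\le n_0$, this implies $\dot S\le-c\tilde n^2+C\|e\|^2+C\Delta n$.

Let $L=V_a+\eta S$ with $\eta>0$ small and fixed. Then $L\asymp n^2$. If $\bar\sigma\sqrt\gamma$ and $\delta$ are small enough, then $\dot L\le-cL+C\Delta\sqrt L$ while $n\le n_0$. Comparison gives the stated estimate on that time interval. If $n(0)$ and $\Delta$ are small enough, the estimate keeps $n$ below $n_0$ for all time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
By Theorem~\ref{thm:bound}, $n\le C\bar\sigma\le C\eps$ for every $\sigma$ with $|\sigma|\le\bar\sigma$. Hence $u$ is bounded, and terms of order $n^2/\eps$ or $\bar\sigma n/\eps$ are $O(n)$. Put $k_0=k^2+1/k_2$. Equations \eqref{eq:error} and \eqref{eq:pd} give
\[
\dot g=-k_0vd+kv\sigma+O(n),\qquad \eps\dot d=\frac{vg}{\eps\beta^2}+O(n).
\]
So $Z=g+i\eps\beta\sqrt{k_0}\,d$ satisfies $\dot Z=i\varpi Z+kv\sigma+O(n)$, where $\varpi=v\sqrt{k_0}/(\eps\beta)$.

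Keep $\sigma=0$ until $n\le\eps\bar\sigma$, which happens by Theorem~\ref{thm:bound}. Call that time $t=0$, and apply $\sigma=\bar\sigma\cos\varpi t$ on $[0,t_*]$, where $t_*\le1$. Since $\dot V_a\le C\bar\sigma n$, one has $n\le C\bar\sigma(\eps+t)$, and so
\[
Z(t)=\tfrac12kv\bar\sigma\,t\exp(i\varpi t)+O\big(\bar\sigma(\eps+t^2)\big).
\]
Fix $t_*$ small and then take $\eps$ small. At a time in $[t_*/2,t_*]$ with $\sin\varpi t=1$, this gives $\eps d\ge c\bar\sigma$. Repeating the wait and the burst indefinitely proves the claim.
\end{proof}

\subsection{Finite escape time under constant lateral slip}\label{sec:escape}

This section proves Theorem~\ref{thm:escape}. Far from the reference, the controller makes the robot circle around it, and the lateral slip turns the circling into an outward spiral. Lemma~\ref{lem:trap} describes a region in which this happens. Lemmas~\ref{lem:start} and~\ref{lem:reduced} show that the solution reaches that region.

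Changing the signs of $y$, $\theta$, $d$ and $\sigma$ preserves the equations. So assume that $\sigma=\tan\alpha$ with $0<\alpha<\pi/2$. Constants in this section may depend on $\sigma$ and $\gamma$, but not on $R_0$. For $p>0$, introduce
\[
x=R\cos\phi,\quad y=R\sin\phi,\quad \tau=-\theta,\quad \psi=\phi+\tau,\quad
\mu=-\frac{kd}{p},\quad m=\frac{\lambda R^2}{p^2},
\]
and the constants $K=k_1/(\kappa k^2)$ and $B=\beta/k$. Define
\[
G=\frac{g}{kR}=\sin\phi-\frac{k\tau+(\sin\tau)/(kk_2)}{R},\qquad
N=\frac{v_c}{\kappa k^2R}=\tau G+K\cos\phi+\frac{v\cos\tau}{\kappa k^2R},
\]
and
\begin{align*}
U&=N-B^2\mu G, & J&=G^2+K\cos^2\phi+\frac{v\cos\tau\cos\phi}{\kappa k^2R},\\
\xi&=G-\mu N, & M&=\frac{N(G-\tau\cos\phi)}{B^2}+G\cos\phi+\mu J .
\end{align*}
Then $h=kR(G-\tau\cos\phi)$ and $J=N\cos\phi+G(G-\tau\cos\phi)$. By \eqref{eq:pd}, $u=\kappa k^2pRU$ and $\omega=\kappa kpR\xi$. Let a prime denote differentiation with respect to the time $s$ defined by $ds=\kappa k^2p\,dt$. The closed loop becomes
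\begin{equation}\label{eq:polar}
\begin{aligned}
\frac{R'}{R}&=-U\frac{\cos(\phi+\alpha)}{\cos\alpha}+\frac{v\cos\psi}{\kappa k^2pR}, &\qquad
\psi'&=U\frac{\sin(\phi+\alpha)}{\cos\alpha}-\frac{v\sin\psi}{\kappa k^2pR},\\
\phi'&=\psi'-\frac Rk\,\xi, & \mu'&=-mM,\\
\frac{p'}{p}&=mJ, & \frac{m'}{m}&=2\frac{R'}{R}-2mJ .
\end{aligned}
\end{equation}
For $\mu>0$ and $0<\phi<\pi$, put
\[
T=\frac1\mu,\qquad \chi=T-\psi+\frac\pi2,\qquad X(\phi)=K\cot\phi+\frac\pi2-\phi,\qquad \zeta=\chi-X(\phi).
\]
The function $X$ maps $(0,\pi)$ onto $\mathbb R$, with $dX/d\phi\le-1$ and $X(\pi/2)=0$. Moreover,
\begin{equation}\label{eq:chi}
\chi'=mT^2M-\psi',\qquad \xi=\mu\zeta\sin\phi+O\Big(\frac{(1+|\tau|)(1+\mu|\tau|)+\mu}{R}\Big).
\end{equation}

\begin{lemma}\label{lem:trap}
Fix $\delta_0$ with $0<3\delta_0<\min\{\alpha,\pi/2-\alpha\}$. If $\Psi$ is large enough, the open set $\mathcal T$ defined by $p>0$, $\mu>0$, $0<\phi<\pi$ and
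\[
\psi>\Psi,\qquad R>\psi^8,\qquad 1<m<R^{1/4},\qquad |\chi|<2\delta_0,\qquad |\zeta|<\delta_0
\]
is forward invariant. Along each solution in $\mathcal T$, the quantities $R$, $\tau$ and $\hat a_\pm$ tend to infinity at a finite value of $t$.
\end{lemma}

\begin{proof}
On the closure of $\mathcal T$, one has $|\phi-\pi/2|\le3\delta_0$, $T=\psi+O(1)$ and $p^2\ge\lambda R^{7/4}$. Consequently
\[
J\asymp1,\qquad N,\,U=\psi\sin\phi+O(1),\qquad M=-\frac{\psi^2\sin\phi\cos\phi}{B^2}+O(\psi).
\]
By the choice of $\delta_0$, both $\sin(\phi+\alpha)$ and $-\cos(\phi+\alpha)$ are bounded below by a positive constant. So, for large $\Psi$,
\[
\psi'\asymp\psi,\qquad R'/R\asymp\psi .
\]
In particular, $\psi$ and $R/\psi^8$ increase. The other faces of $\mathcal T$ are checked in turn, always for large $\Psi$.

If $m=1$, then $m'/m\ge c\psi-C>0$. If $m=R^{1/4}$, then $m\ge\psi^2$ and $m'/m\le C\psi-c\psi^2<0$, while $R'>0$.

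If $|\chi|=2\delta_0$, then $X(\phi)$ has the sign of $\chi$ and $|X(\phi)|\ge\delta_0$. So $\cos\phi$ has the sign of $\chi$, and $|\cos\phi|\ge c$. Since $m\ge1$, equation \eqref{eq:chi} gives $\chi'\operatorname{sign}\chi\le-c\psi^4+C\psi<0$.

Finally, $|\chi'|\le CR^{1/4}\psi^4\le CR^{3/4}$ and $\xi=\mu\zeta\sin\phi+O(\psi/R)$. Hence
\[
\zeta'=\chi'-\frac{dX}{d\phi}\Big(\psi'-\frac Rk\xi\Big)=\frac{dX}{d\phi}\,\frac{R\sin\phi}{kT}\,\zeta+O(R^{3/4}).
\]
The coefficient of $\zeta$ is at most $-cR^{7/8}$. So $\zeta\zeta'<0$ when $|\zeta|=\delta_0$, and $\mathcal T$ is forward invariant.

The bounds on $\psi'$ and $R'/R$ show that the solution exists for all $s$ and that $\psi,R\to\infty$. Since $p'/p=mJ\ge c$, the integral $\int ds/p$ is finite. So $s\to\infty$ at a finite value of $t$. Also $\mu\to0$, and therefore $\hat a_\pm=p(1\mp B\mu)\to\infty$.
\end{proof}

\begin{lemma}\label{lem:start}
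There is a compact set $\mathcal K$, independent of $R_0$, with the following property. For all large $R_0$, the solution from $(R_0,0,0,0,0)$ reaches a state with $p>0$ and $(R/R_0,\psi,\mu,m,\phi)\in\mathcal K$. On $\mathcal K$, all five coordinates are positive, $\phi<\pi/2$, $T>B$ and $\chi>0$.
\end{lemma}

\begin{proof}
Rescale $(x,y)$ by $R_0$, $(p,d)$ by $R_0^{1/2}$, and $t$ by $R_0^{-3/2}$. The rescaled equations \eqref{eq:error} and \eqref{eq:pd}, and the rescaled initial state, are smooth in $R_0^{-1/2}$. At $R_0=\infty$, the rescaled solution is $x=1$, $y=\theta=d=0$, $p=\lambda k_1t$. By continuous dependence, for each fixed $\Lambda>0$ there is a time at which, as $R_0\to\infty$,
\[
R/R_0\to1,\qquad p^2/R_0\to\Lambda,\qquad \phi,\psi,\mu\to0 .
\]
Set $s=0$ at this time.

Put $b_1=2K+2K^2/B^2$, $b_2=K^2\sigma/B^2$ and $C_1=2b_2/b_1$. Fix $c_1$ with $0<c_1<\min\{b_2/(4b_1),\,b_2/(16K)\}$. Then choose $s_0$ small, $\Lambda$ large and $R_0$ large, in this order. The claim is that
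\begin{equation}\label{eq:box}
|\xi|<s_0^2,\qquad c_1(2s-s_0)<\mu<C_1s_0\qquad\text{for }0\le s\le s_0 .
\end{equation}
These inequalities hold at $s=0$. Near $\phi=\psi=\mu=0$, and up to terms $O(1/R)$, the functions $N$, $U$ and $J$ are close to $K$, and the linear parts of $\xi$ and $M$ are
\[
\phi-K\mu\qquad\text{and}\qquad K(2\phi-\psi)/B^2+\phi+K\mu .
\]
So, up to the first time at which \eqref{eq:box} fails, continuity and \eqref{eq:polar} give $R_0/2\le R\le2R_0$ and
\[
\phi=K\mu+O(s_0^2),\qquad \psi=K\sigma s+O(s_0^2),\qquad M=b_1\mu-b_2s+O(s_0^2).
\]
On the same interval, $J$ and $-R'/R$ lie in $[K/2,3K/2]$. Thus $p$ increases and $K\le(1/m)'\le3K(1+1/m)$. It follows that
\[
m\le2\lambda R_0/\Lambda,\qquad Ks\le1/m\le4Ks+o(1),
\]
where $o(1)$ tends to zero as $R_0\to\infty$.

At $\mu=C_1s_0$, one has $M>0$, and so $\mu'<0$. At $\mu=c_1(2s-s_0)$,
\[
\mu'=-mM\ge\frac{b_1c_1s_0/2+b_2s/2}{4Ks+o(1)}\ge\frac{b_2}{8K}>2c_1 .
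\]
Regard $\xi$ as a smooth function of $(\phi,\psi,\mu,1/R)$. Then $\partial_\phi\xi\ge1/2$ and
\[
\xi'=-\frac Rk\,(\partial_\phi\xi)\,\xi+O(1+m).
\]
At $|\xi|=s_0^2$, the first term dominates if $\Lambda s_0^2$ and $R_0$ are large. This proves \eqref{eq:box}.

At $s=s_0$, the quantities $\mu$, $\phi$, $\psi$ and $1/m$ are all comparable to $s_0$, and $R/R_0\in[1/2,2]$. For small $s_0$, this defines the required set $\mathcal K$.
\end{proof}

With the slow variables $(R/R_0,\psi,\mu,m)$ and the fast variable $\phi$, system \eqref{eq:polar} is singularly perturbed with parameter $1/R_0$. It is smooth in this parameter because $1/p=\sqrt{m/\lambda}/R$. By \eqref{eq:chi}, the boundary-layer equation is
\[
\frac{d\phi}{d(R_0s)}=-\frac{R}{kR_0}\,\mu\sin\phi\,\big(\chi-X(\phi)\big).
\]
Its equilibrium $\phi=X^{-1}(\chi)$ is hyperbolic and attracts all of $(0,\pi)$. The \emph{reduced system} is obtained from \eqref{eq:polar} by setting $\phi=X^{-1}(\chi)$ and dropping the terms that contain $1/R$. In it,
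\[
T=\tau+K\cot\phi,\quad N=T\sin\phi,\quad U=(T-B^2/T)\sin\phi,\quad J=\sin^2\phi+K\cos^2\phi ,
\]
and substitution gives two expressions for $M$:
\begin{align}
B^2M&=J\,(T+B^2/T)-(T^2-B^2)\sin\phi\cos\phi, \label{eq:M1}\\
B^2M/N&=(1+B^2\mu^2)(\sin\phi-\tau\cos\phi)+2B^2\mu\cos\phi . \label{eq:M2}
\end{align}

\begin{lemma}\label{lem:reduced}
A solution of the reduced system that starts with $\psi>0$, $m>0$, $T>B$ and $\chi>0$ exists for all later $s$. It satisfies $\psi\to\infty$, $m\to\infty$ and $\chi\to0$.
\end{lemma}

\begin{proof}
Three sign conditions are used.
\begin{enumerate}
\item[(i)] If $T$ is close enough to $B$, then $M>0$, by \eqref{eq:M1}.
\item[(ii)] If $\phi\ge\pi/2$ and $T\ge B$, then $M\ge cT$, again by \eqref{eq:M1}.
\item[(iii)] If $\phi<\pi/2$ and $\tau\cot\phi>1+2B^2/K$, then $M<0$. This follows from \eqref{eq:M2}, because $T\ge K\cot\phi$ gives $\mu\cos\phi\le(\sin\phi)/K$.
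\end{enumerate}
Since $T'=mT^2M$, condition (i) keeps $T$ above a constant larger than $B$. Initially $\phi<\pi/2$. At $\phi=\pi-\alpha$, one has $\psi'=0$, so $\chi'>0$ by (ii) and $\phi$ decreases. Hence $\phi<\pi-\alpha$ throughout, and $\psi$ increases. At a sufficiently small $\phi_0>0$, condition (iii) then gives $\chi'<0$, so $\phi\ge\phi_0$ throughout. It follows that $\chi$ is bounded and $U\asymp T\asymp1+\psi$. Together with
\begin{equation}\label{eq:m}
\frac{m'}{m}=-2U\frac{\cos(\phi+\alpha)}{\cos\alpha}-2mJ ,
\end{equation}
this gives existence for all $s$, with $m>0$.

Suppose that $\psi$ is bounded. Then $T$, $m$ and $\phi'$ are bounded, and $\int\sin(\phi+\alpha)\,ds<\infty$. Barbalat's lemma gives $\phi\to\pi-\alpha$. By \eqref{eq:m}, $\liminf m>0$. Then (ii) gives $T\to\infty$, a contradiction. So $\psi\to\infty$.

Fix $\nu>0$. Once $\psi$ is large, (iii) gives $\chi'\le-\psi'\le-c$ whenever $\phi\le\pi/2-\nu$. Hence $\liminf\phi\ge\pi/2$, and eventually $-\cos(\phi+\alpha)\ge c$. Since $U\to\infty$, equation \eqref{eq:m} gives $m\to\infty$. Finally, (ii) gives $\chi'\ge cT^3-CT\ge1$ whenever $\phi\ge\pi/2$ and $s$ is large. So $\phi\to\pi/2$, that is, $\chi\to0$.
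\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Suppose that the solution never enters $\mathcal T$ for some sequence $R_0\to\infty$. Along a subsequence, the states given by Lemma~\ref{lem:start} converge in $\mathcal K$. By Lemma~\ref{lem:reduced}, the reduced solution from the limit satisfies $\psi>\Psi$, $m>1$, $|\chi|<2\delta_0$ and $\zeta=0$ at some later time $s_1$. By Theorem~\ref{thm:tikhonov}, the true solutions converge to it at $s_1$. There $R\asymp R_0\to\infty$, while $\psi$ and $m$ stay bounded. So the true solutions lie in $\mathcal T$ for large $R_0$, a contradiction.

Lemma~\ref{lem:trap} now gives the escape. Since $\mathcal T$ is open, solutions from nearby initial states also enter it.
\end{proof}

\subsection{Finite escape time from zero initial error}\label{sec:zero}

This section proves Theorem~\ref{thm:zero}. The plan is to let the lateral slip raise $V_a$ until the initial state of Theorem~\ref{thm:escape} can be reached. The slip supplies no power at aligned states, because $z=0$ there. The reference is therefore used to take the robot briefly out of alignment and to bring it back exactly.

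Fix $x_*\ne-k$ and $A_1,A_2$ such that
\[
v_1/k_1<-x_*<A_1<A_2<v_2/k_1 ,
\]
and put $A_0=\frac12(A_1^2-x_*^2)^{1/2}$. In this section, constants do not depend on $\eta$, $\eps$ or $q_0$ unless this is indicated.

\begin{lemma}\label{lem:pump}
Let $v\equiv v_2$ and $a_\pm\equiv1$. Let $\eta>0$ be sufficiently small and let $\eps\le\eta^5$. Consider an aligned state $(x_0,q_0)$ such that either
\[
\text{\rm(a)}\ \ x_0=0,\ q_0>0,\qquad\text{or}\qquad\text{\rm(b)}\ \ x_0=x_*,\ q_0\le-A_0/\eps .
\]
Put $\rho=\min\{\eps|q_0|,1\}$, $\ell=\eta\rho$ and $\varsigma=-\operatorname{sign}q_0$. There are smooth inputs $w$ and $\sigma$ on a finite time interval, vanishing near its ends, with
\[
|w|\le C\sqrt\eta,\qquad|\sigma|\le C\eta^{-4}\eps ,
\]
that lead to an aligned state with $x=x_0+\varsigma\ell$ and $q$ of the same sign as $q_0$. The increment of $V_a$ satisfies
\[
\eps\rho^2/\eta\le\Delta V_a\le C\eps\rho^2/\eta .
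\]
\end{lemma}

\begin{proof}
\emph{The path.} Choose smooth functions $f_0\not\equiv0$ and $f_1$, compactly supported in $(0,\frac12)$ and $(\frac12,1)$ respectively, with $\int f_0=0$ and $\int f_1=1$. For $\nu\in[-1,1]$, let
\[
f=f_0+\nu f_1,\qquad j=c_0f_0''-\nu f_1 ,
\]
so that $\int f=\nu$ and $\int j=-\nu$. Since $x_0+k\ne0$, the real constant $c_0$ can be chosen so that
\begin{equation}\label{eq:I}
I:=-\varsigma(x_0+k)\int_0^1jf''\ge2\qquad\text{for all }\nu\in[-1,1].
\end{equation}
With $D=\eta^{-4}$, define
\[
F(x)=\eta\ell^2f\Big(\frac{x-x_0}{\varsigma\ell}\Big),\qquad
\Sigma(x)=D\eps\ell\,j\Big(\frac{x-x_0}{\varsigma\ell}\Big).
\]
In this proof, primes on $F$ and $\Sigma$ are derivatives in $x$. The robot will be made to follow
\begin{equation}\label{eq:path}
\theta=F'(x),\qquad y=xF'(x)-F(x)+\Sigma(x)
\end{equation}
as $x$ goes from $x_0$ to $x_0+\varsigma\ell$. Since $D\eps\le\eta$, along this path
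\[
y,\theta,z,g,h=O(\eta\ell),\qquad F''=O(\eta),\qquad \|e\|=O(\rho),\qquad \rho\le\eps|q_0| .
\]

\emph{The inputs.} Work in the domain $|q-q_0|<|q_0|/2$, $|d|<\sqrt\eta\,|q_0|$. In both cases (a) and (b), $|1+q|\ge|q|/2$ there. By \eqref{eq:xtheta}, the condition $\dot\theta=F''\dot x$ reads
\[
\tilde\omega+\kappa g+F''(\tilde\omega y-\tilde u+\omega_cz-k_1x)=0 ,
\]
where $\tilde\omega=q\omega_c+dv_c$, $\tilde u=qv_c+\beta^2d\omega_c$, and $v_c$ is given by \eqref{eq:law}. This equation is affine in $\omega_c$. After division by $q$, it has the form $(1+O(\eta))\omega_c=O(\sqrt\eta)$. It therefore determines $\omega_c$, and $w=\omega_c-\kappa g=O(\sqrt\eta)$, as smooth functions of $(x,q,d)$. With this choice,
\[
\dot x=-q\,\big(v_2+k_1x_0+O(\eta)\big),\qquad u=(1+q)\big(v_2+k_1x_0+O(\eta)\big),
\]
and $v_2+k_1x_0>0$.

By \eqref{eq:error}, $\dot y-x\dot\theta=\sigma u-wx+v\sin\theta$. So the second condition in \eqref{eq:path} holds if
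\begin{equation}\label{eq:sigma}
\sigma u=\Sigma'\dot x+wx-v\sin\theta .
\end{equation}
This defines $\sigma$, and $|\sigma|\le C(D\eps+\rho/|q_0|)\le CD\eps$.

The path is traversed in time $\Delta t\le C\ell/|q_0|$. By \eqref{eq:pd}, $\dot q$ and $\dot d$ are $O(\lambda\rho)$. So $q$ and $d$ change by at most $C\lambda\rho\ell/|q_0|\le C\eta|q_0|$, and the solution stays in the domain. The final state depends continuously on $\nu$. Note also that
\begin{equation}\label{eq:time}
\rho^2\Delta t\le C\eps\rho\ell=C\eps\ell^2/\eta .
\end{equation}

\emph{Return to alignment.} At the end of the path $y=\theta=0$, and it remains to arrange $d=0$. Let $Q=qd/\lambda$. By \eqref{eq:pd} and \eqref{eq:xtheta},
\[
\beta^2\dot Q=\beta^2\tilde\omega x+\tilde uh=-\beta^2x\dot\theta-h\dot x-hy\dot\theta+O(\rho^2).
\]
Along the path, $\int x\,d\theta=-\int F'\,dx=0$ and $\int hy\,d\theta=O(\eta^3\ell^3)$. Moreover,
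\[
h=2kxF'-kF+k\Sigma+k^2F'+\frac{\sin F'}{k_2},
\]
so integration by parts gives
\[
\int h\,dx=-3k\int F\,dx+k\int\Sigma\,dx+O(\eta^3\ell^4).
\]
Using \eqref{eq:time}, the final value of $Q$ satisfies
\[
\beta^2Q=\varsigma\nu k\,\big(3\eta\ell^3+D\eps\ell^2\big)+O\big(\eta^3\ell^3+\eps\ell^2/\eta\big).
\]
For small $\eta$, this has opposite signs at $\nu=1$ and $\nu=-1$. Hence some $\nu$ gives $Q=0$, and so $d=0$.

Near either end of the path, $F=\Sigma=0$, which gives $h=\tilde\omega=0$ and $\dot Q=0$. So $d=0$ there, and consequently $w=\sigma=0$.

\emph{The gain.} By \eqref{eq:Vdot} and \eqref{eq:sigma}, $\dot V_a=z\Sigma'\dot x+O(\rho^2)$. Since $dz=(x+k)F''dx+d\Sigma$,
\[
\int z\,d\Sigma=-\int(x+k)\,\Sigma F''\,dx=D\eps\eta\ell^2\,\big(I+O(\ell)\big).
\]
Now $D\eta\ell^2=\rho^2/\eta$. With \eqref{eq:time}, this gives $\Delta V_a=(\eps\rho^2/\eta)(I+O(\eta))$, and \eqref{eq:I} gives the stated bounds.

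The inputs were constructed along one solution, so they are functions of time. By uniqueness, applying these functions reproduces that solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Fix $\eta$ small enough for Lemma~\ref{lem:pump}, for $|w|\le\bar w$, and for Steps~2 and~3 below. Then take $\eps$ small. The lemma uses lateral slip of size at most $C\eta^{-4}\eps$, and this determines the constant in the theorem. Unless stated otherwise, $v=v_2$ and $w=\sigma=0$.

\emph{Step 1: leaving the origin.} On a short interval $[0,t_1]$, let $a_+=a_-$ decrease smoothly from $1+\delta t_1/2$ to $1$, with slope at most $\delta$ in modulus. From then on, $a_\pm\equiv1$. By symmetry, $y=\theta=0$ and $\hat a_+=\hat a_-$ on this interval. As $t_1\to0$, one has $x=O(t_1^2)$, and the estimates change by $O(t_1^3)$. So at time $t_1$ the state is aligned, nonzero and as small as desired.

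\emph{Step 2: growth to a fixed size.} At aligned states, write $(x,\eps q)=A(\cos\varphi,\sin\varphi)$. By \eqref{eq:aligned},
\[
\dot\varphi=\frac{v_2+k_1x}{\eps}+k_1\sin\varphi\cos\varphi,\qquad -k_1A\le\dot A\le0 .
\]
For $A\le A_2$, one revolution takes time at most $C\eps$ and lowers $A^2$ by at most $C\eps A^2$.

Whenever the state reaches $x=0$, $q>0$ with $A<A_1$, apply case (a) of Lemma~\ref{lem:pump}, and then let the revolution finish. Here $\rho\asymp A$. For small $\eta$, each such cycle multiplies $A^2$ by a factor between $1+\eps$ and $1+C\eps/\eta$. After finitely many cycles, $x=0$, $q>0$ and $A_1\le A\le A_2$. During the next revolution, the state passes through $x=x_*$ with $q\le-A_0/\eps$.

\emph{Step 3: growth to any size.} On $[x_*-2\eta,x_*+2\eta]$, one has $v_1+k_1x\le-c$ and $v_2+k_1x\ge c$. By \eqref{eq:aligned}, if $q\le-A_0/(2\eps)$, then $x$ moves left when $v=v_1$ and right when $v=v_2$, with speed at least $c/\eps$.

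Starting at $x=x_*$ with $q\le-A_0/\eps$, apply case (b) of Lemma~\ref{lem:pump}. Then switch to $v_1$ until $x=x_*-\eta$, and switch back to $v_2$ until $x=x_*$. Make both switches by smooth ramps short enough to keep $x$ in the interval above, and to complete the second ramp before $x$ reaches $x_*$.

The return takes time at most $C\eps$, so it lowers $V_a$ by at most $C\eps$. During it, $\eps^2q^2=2V_a-x^2\ge A_0^2-C\eta-C\eps$, which justifies the bound on $q$ just used. The lemma raises $V_a$ by at least $c\eps/\eta$. For small $\eta$, each cycle therefore raises $\eps^2q^2$ at $x=x_*$ by at least $\eps$. Finitely many cycles make $-q$ as large as desired.

\emph{Step 4: converting estimation error into distance.} Keep $v=v_2$. By \eqref{eq:aligned}, $x$ increases and $q$ decreases until $x=0$ and $q=-q_*$, where $q_*>2$ is as large as desired. After that, and for as long as $q<0$, the error $x$ stays positive, $q$ increases, and
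\[
\frac{dV_a}{dq}=-\frac{k_1x}{\lambda(v_2+k_1x)}\ge-\frac1\lambda .
\]
Hence $V_a\ge(q_*^2/2-q_*)/\lambda>0$ during this phase.

Suppose that $q$ never reaches zero. The solution is bounded and $\int x^2\,dt<\infty$, so $x\to0$. By the lower bound on $V_a$, $q$ tends to a negative limit. Then $\dot x$ tends to a positive limit, a contradiction. So the solution reaches the state
\[
e_a=(R_0,0,0,0,0),\qquad R_0^2\ge(q_*^2-2q_*)/\lambda .
\]

\emph{Step 5: escape.} From this time on, set $\sigma\equiv\bar\sigma$. If enough cycles were made in Step~3, Theorem~\ref{thm:escape} applies, and the solution has a finite escape time.
\end{proof}

\begin{remark}
In Steps~1--4 the heading error is $O(\eta^2)$, while the position error becomes as large as desired. So reducing the heading error to $(-\pi,\pi]$ in the controller would not restore a uniform error bound above the margin. Only the final spiral uses large heading errors.
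\end{remark}

\section{Conclusions}\label{sec:conclusions}

The local guarantee of \citet{Burghi2021} holds without slow adaptation and without a slowly varying reference, as long as the lateral slip is at most $c\gamma^{-1/2}$. For large $\gamma$, and over this class of references, the exponent cannot be improved: a constant multiple of that slip can lead from zero error to finite escape time. For no choice of gains is the guarantee global, since any nonzero constant lateral slip causes finite escape time from a sufficiently distant start.

Several questions are not settled here. The two constants in the margin are not matched, and the distance required in Theorem~\ref{thm:escape} is not estimated. It is open whether escape from zero error can occur with a slowly varying reference; for constant references, Proposition~\ref{prop:res} shows only that the estimation error reaches a fixed size at the margin. Finally, saturated wheels cannot carry a robot to infinity in finite time, and the results do not cover saturation or projection of the estimates. They show that a global guarantee requires some modification of the design.

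\appendix
\section{Supporting result}

The proof of Theorem~\ref{thm:escape} uses the following form of the theorem of \citet{Tikhonov1952}; see also \citet[Chapter~11]{Khalil2002}.

\begin{theorem}\label{thm:tikhonov}
Consider the system
\[
Y'=\mathcal F(Y,\phi,\epsilon),\qquad \epsilon\,\phi'=\mathcal G(Y,\phi,\epsilon),
\]
with $Y$ in an open set $\mathcal O\subset\mathbb R^n$, $\phi$ in an open interval $\mathcal I$, and right-hand sides that are smooth up to $\epsilon=0$. Suppose that, for each $Y\in\mathcal O$, the function $\mathcal G(Y,\cdot,0)$ has exactly one zero $\Phi(Y)$ in $\mathcal I$, and that $\partial_\phi\mathcal G<0$ at this zero. Let $\epsilon_i\to0^+$, and let the initial values at $s_0$ converge to $(Y_0,\phi_0)\in\mathcal O\times\mathcal I$. Suppose that the solution of
\[
\bar Y'=\mathcal F(\bar Y,\Phi(\bar Y),0),\qquad \bar Y(s_0)=Y_0,
\]
exists in $\mathcal O$ on $[s_0,s_1]$, where $s_1>s_0$. Then, for large $i$, the solutions of the full system exist on $[s_0,s_1]$, and their values at $s_1$ converge to $(\bar Y(s_1),\Phi(\bar Y(s_1)))$.
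\end{theorem}

\end{document}
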